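# A SHORT EXISTENCE PROOF FOR MIXED VARIATIONAL-LIKE INEQUALITIES WITH COMPOSITELY PSEUDOMONOTONE MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reconsider the main existence theorem of Ceng, Ansari and Yao for generalized mixed variational-like inequalities on bounded closed convex subsets of reflexive Banach spaces. An affine counterexample shows that the theorem is false as printed. We prove it with two amendments: pseudomonotonicity is required on segments, and the relaxation function $\alpha$ is weakly lower semicontinuous or nonnegative. The original argument tacitly uses both, and neither can be omitted. Our proof applies Fan's KKM lemma once and dispenses with the original assumptions of upper semicontinuity, compact values and locally complete semicontinuity. It also covers unbounded sets under a coercivity condition, and weak\* closed subsets of a bidual under suitably adapted continuity assumptions.

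**Key words:** *mixed variational-like inequalities, compositely pseudomonotone multifunctions, KKM lemma, $\widetilde H$-hemicontinuity, coercivity*

**Mathematics Subject Classification:** *49J40, 47J20, 49J53, 47H05*

## 1 Introduction

Variational inequalities give a common formulation to problems in mechanics, optimization and economic equilibrium. Their existence theory in infinite dimensions goes back to work such as that of Minty [12] and Hartman and Stampacchia [10], in which monotonicity compensates for the lack of norm compactness. Dugundji and Granas [5] showed that Fan's KKM lemma [7] leads quickly to results of this type.

Many weaker forms of monotonicity have since been considered. Chen [3] treated semimonotone operators by the Kakutani–Fan–Glicksberg theorem. Fang and Huang [8] applied the KKM lemma to relaxed $\eta-\alpha$ monotone mappings, and Bai, Zhou and Ni [1] applied it to pseudomonotone ones. Multivalued results based on the same lemma appear in Costea and Lupu [4] and Jeong [11]. In 2009, Ceng, Ansari and Yao [2] considered compositely pseudomonotone multifunctions together with a completely continuous dependence on the unknown. Their argument for the main result, [2, Theorem 2.9], solves the problem on polytopes by a partition of unity and Brouwer's theorem. It then passes to a limit and invokes a separate equivalence theorem twice.

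This paper has two purposes. The first is to show that [2, Theorem 2.9] is false as printed, so that no proof of the unamended statement exists (Example 2.6). The second is to give a short proof of the statement with two amendments: pseudomonotonicity holds on segments, and $\alpha$ is weakly lower semicontinuous or nonnegative (Theorem 2.4). In every other respect our hypotheses are weaker than those of [2], and our conclusion is stronger.

The combination of the KKM lemma with Minty's argument is classical. Our closest models are [8] and [4], and the idea of approximating an arbitrary element of $T(\hat x)$ along a segment occurs in [4, Theorem 1]. The point here is that a single family of sets handles the whole composite problem. We need no auxiliary family, equivalence theorem, finite-dimensional approximation or extraction of convergent subnets.

We write $\rightharpoonup$ for weak convergence, $[x,y]$ for the segment joining $x$ and $y$, and $2^Y$ for the family of nonempty subsets of $Y$.

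## 2 Mixed Variational-like Inequalities in Reflexive Banach Spaces

In this section $X$ is a real reflexive Banach space and $K\subseteq X$ is nonempty, closed and convex. The data are mappings
$$A:X^*\times X^*\to X^*,\qquad g:K\to X^*,\qquad \eta:K\times K\to X,\qquad f:K\to\mathbb R\cup\{+\infty\},$$
multifunctions $V:K\to2^K$ and $H:K\times K\to 2^{X^*}$, and a function $\alpha:X\to\mathbb R$ with
$$\liminf_{t\to0^+}\alpha(tu)/t=0,\quad\forall u\in X. \tag{2.1}$$
Put $D=\{x\in K:f(x)<+\infty\}$ and $T(x)=\bigcup_{z\in V(x)}H(x,z)$. For $x\in D$, $\xi\in X^*$ and $y\in K$, put
$$\Phi(x,\xi,y)=\langle A(g(x),\xi),\eta(y,x)\rangle+f(y)-f(x).$$
The *generalized mixed variational-like inequality problem* of [2] is
$$\text{(GMVLIP)}\qquad\text{find }\hat x\in D\text{ and }\hat\xi\in T(\hat x)\text{ such that }\ \Phi(\hat x,\hat\xi,y)\ge0,\quad\forall y\in K.$$
The multifunctions $V$ and $H$ will enter only through $T$.

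Apart from textbook facts about weak topologies, we use one known result.

**Lemma 2.1 (Fan [7]).** *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let a compact set $M(y)$ be given for each $y\in D$. If*
$$\operatorname{co}\{y_1,\dots,y_n\}\subseteq M(y_1)\cup\dots\cup M(y_n)$$
*for all finite families $y_1,\dots,y_n\in D$, then $\bigcap_{y\in D}M(y)\ne\emptyset$.*

**Definition 2.2.** $T$ is *$\widetilde H$-hemicontinuous* if $\widetilde H(T(x+t(y-x)),T(x))\to0$ as $t\to0^+$ for all $x,y\in K$. Here $\widetilde H$ is the Hausdorff distance induced by the norm of $X^*$, with the value $+\infty$ allowed.

**Definition 2.3.** Let $C\subseteq K$ be convex. We call $H$ and $V$ *compositely relaxed $\eta-\alpha$ pseudomonotone on $C$* if, for all $x\in C\cap D$ and $\xi\in T(x)$,
$$\Phi(x,\xi,w)\ge0\ \ \forall w\in C\quad\Longrightarrow\quad\Phi(x,\xi',y)\ge\alpha(y-x)\ \ \forall y\in C,\ \xi'\in T(y).$$

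The case $C=K$ is [2, Definition 2.5]. The customary pointwise form of pseudomonotonicity is
$$\Phi(x,\xi,y)\ge0\ \Longrightarrow\ \Phi(x,\xi',y)\ge\alpha(y-x),\qquad x,y\in D,\ \xi\in T(x),\ \xi'\in T(y). \tag{2.2}$$
It implies the property in Definition 2.3 on every $C$.

We can now state the main result. Conditions (i)–(vi) are those of [2, Theorem 2.9], and (P) and (L) are the amendments.

**Theorem 2.4.** *Let $K$ be bounded and $T$ be $\widetilde H$-hemicontinuous. Assume that:*

(i) *$\langle A(g(x),\xi),\eta(x,x)\rangle=0$ for all $x\in K$, $\xi\in X^*$;*

(ii) *$\langle A(g(x),\xi),\eta(\cdot,x)\rangle$ is convex for all $x\in K$, $\xi\in X^*$;*

(iii) *$\eta(y,\cdot)$ is weak-to-weak continuous for each $y\in K$;*

(iv) *$f$ is proper, convex and lower semicontinuous;*

(v) *$A(\zeta,\cdot)$ is weak\*-to-weak\* continuous for each $\zeta\in X^*$;*

(vi) *$A(g(\cdot),\xi)$ is weak-to-norm continuous for each $\xi\in X^*$;*

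(P) *$H$ and $V$ are compositely relaxed $\eta-\alpha$ pseudomonotone on every segment in $D$;*

(L) *$\alpha$ is weakly lower semicontinuous or nonnegative.*

*Then there is $\hat x\in D$ such that*
$$\Phi(\hat x,\xi,y)\ge0,\quad\forall\xi\in T(\hat x),\ y\in K. \tag{2.3}$$
*In particular, GMVLIP has a solution.*

*Proof.* A nonnegative $\alpha$ can be replaced by $0$ in (P), so we may take $\alpha$ weakly lower semicontinuous. By (i), (ii) and (iv), for $x\in D$ the function $\Phi(x,\xi,\cdot)$ is convex and vanishes at $x$. Hence
$$\Phi(x,\xi,x+t(y-x))\le t\,\Phi(x,\xi,y),\qquad x,y\in D,\ 0<t\le1. \tag{2.4}$$
For $y\in D$, define
$$M(y)=\{x\in D:\Phi(x,\xi,y)\ge\alpha(y-x)\ \ \forall\xi\in T(y)\}.$$

*Step 1: $M(y)$ is weakly compact.* The set $K$ is weakly compact, so $\eta(y,K)$ is bounded by (iii). Along a net $x_\beta\rightharpoonup x$ in $K$, the functionals $A(g(x_\beta),\xi)$ converge in norm by (vi), and the bounded vectors $\eta(y,x_\beta)$ converge weakly by (iii). Their pairings therefore converge. By (iv) and the choice of $\alpha$, the function
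$$x\mapsto f(x)+\alpha(y-x)-\langle A(g(x),\xi),\eta(y,x)\rangle$$
is thus weakly lower semicontinuous on $K$. The set $M(y)$ is the intersection, over $\xi\in T(y)$, of the sublevel sets of these functions at the finite level $f(y)$. It is therefore weakly closed in $K$.

*Step 2: the sets $M(y)$ have a common point.* Suppose that a convex combination $x=\sum_i\lambda_iy_i$ of points of $D$ lies in no $M(y_i)$, and fix $\xi\in T(x)$. By (P), $\Phi(x,\xi,\cdot)$ is negative somewhere on each $[x,y_i]$. By (2.4), it is then negative at every $x+t(y_i-x)$ once $t>0$ is small enough. These points average to $x$, so
$$0=\Phi(x,\xi,x)\le\sum_i\lambda_i\,\Phi(x,\xi,x+t(y_i-x))<0,$$
a contradiction. Lemma 2.1 now gives $\hat x\in\bigcap_{y\in D}M(y)$.

*Step 3: $\hat x$ satisfies (2.3).* The inequality is trivial for $y\notin D$. Let $y\in D$, $\xi\in T(\hat x)$ and $y_t=\hat x+t(y-\hat x)$ for $0<t\le1$. Since $\operatorname{dist}(\xi,T(y_t))\le\widetilde H(T(y_t),T(\hat x))\to0$, we can choose $\xi_t\in T(y_t)$ with $\|\xi_t-\xi\|\to0$ as $t\to0^+$. From $\hat x\in M(y_t)$ and (2.4),
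$$\frac{\alpha(t(y-\hat x))}{t}\le\frac{\Phi(\hat x,\xi_t,y_t)}{t}\le\Phi(\hat x,\xi_t,y).$$
The left side has lower limit $0$ by (2.1), and the right side tends to $\Phi(\hat x,\xi,y)$ by (v). This proves (2.3). □

**Remark 2.5.** (a) Theorem 2.9 of [2] omits (L) and assumes pseudomonotonicity on $K$ in place of (P). Its proof, however, applies [2, Theorem 2.7] on each polytope $\operatorname{co}E\subseteq K$. This requires pseudomonotonicity on those polytopes, which include all segments. The proof also writes $0$ in place of $\alpha(y-\bar x)$, which is justified when $\alpha\ge0$. Both amendments thus come from the original argument.

(b) Theorem 2.9 of [2] has further hypotheses that we do not need. It requires $V$ and $H$ to be upper semicontinuous with compact values in the weak topologies. It also requires *locally complete semicontinuity*: for every polytope $C\subseteq K$ and every $y\in C$, the set $\{x\in C:\Phi(x,\xi,y)<0\ \forall\xi\in T(x)\}$ is open in $C$.

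(c) Lemma 2.1 is a standard equivalent of Brouwer's theorem, which [2] also cites. A tool of this strength is unavoidable, because Theorem 2.4 contains Brouwer's theorem. Indeed, for continuous $h:K\to K\subseteq\mathbb R^n$, take $A(\zeta,\xi)=\zeta$, $g(x)=x-h(x)$, $\eta(y,x)=y-x$, $f=\alpha=0$ and $T\equiv\{0\}$. Then $y=h(\hat x)$ in (2.3) gives $h(\hat x)=\hat x$.

The next example refutes the printed theorem and shows that each amendment is needed even when the other is made. The existence of unsolvable affine variational inequalities on a Hilbert ball is due to Frasca and Villani [9]; see also Ernst and Théra [6]. We verify an explicit instance.

**Example 2.6.** Let $K$ be the closed unit ball of $X=X^*=L^2(0,1)$, and let
$$(Sx)(s)=-s\,x(s)-\tfrac12(1-s).$$
Take $A(\zeta,\xi)=\xi$, $g=0$, $f=0$, $\eta(y,x)=y-x$, $V(x)=\{x\}$ and $H(x,z)=\{Sx\}$. Then $T(x)=\{Sx\}$ and $\Phi(x,\xi,y)=\langle\xi,y-x\rangle$.

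Conditions (i)–(vi) are immediate. The affine map $S$ is both norm continuous and weakly continuous, and $x\mapsto\langle Sx,y-x\rangle$ is continuous on polytopes. So $T$ is $\widetilde H$-hemicontinuous, and all the hypotheses in Remark 2.5(b) hold.

Nevertheless, GMVLIP has no solution. A solution $x$ would minimize $\langle Sx,\cdot\rangle$ over $K$. With $\lambda=\|Sx\|$, this gives $-Sx=\lambda x$, and also $\|x\|=1$ if $\lambda>0$. Hence
$$x(s)=\frac{1-s}{2(\lambda-s)}\quad\text{for almost every }s.$$
If $0\le\lambda<1$, this function is not square integrable near $s=\lambda$. If $\lambda\ge1$, then $0\le x(s)\le\frac12$, contrary to $\|x\|=1$.

Now consider two choices of $\alpha$, both satisfying (2.1).

(a) Let $\alpha=0$. Pseudomonotonicity on $K$ holds vacuously, since its premise says that $(x,\xi)$ is a solution. Thus (L) and every hypothesis of [2, Theorem 2.9] hold.

(b) Let $\alpha(u)=-\|u\|^2$. For all $x,y\in K$,
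$$\langle Sy,y-x\rangle=\langle Sx,y-x\rangle-\int_0^1s\,(y(s)-x(s))^2\,ds\ \ge\ \langle Sx,y-x\rangle+\alpha(y-x).$$
Thus (2.2), (P) and every hypothesis of [2, Theorem 2.9] hold.

By (b), the printed theorem remains false if [2, Definition 2.5] is read in the pointwise sense (2.2). If that definition were instead read as asserting its premise, it would assume the existence of a solution outright.

For unbounded sets we add a coercivity condition.

**Theorem 2.7.** *Theorem 2.4 remains true if the boundedness of $K$ is replaced by the following condition:*

(C) *there are $x_0\in D$ and $R\ge\|x_0\|$ such that, for each $x\in D$ with $\|x\|>R$, some $\xi\in T(x)$ satisfies $\Phi(x,\xi,x_0)<0$.*

*Proof.* Apply Theorem 2.4 to the restriction of $T$ and the other data to $K'=\{x\in K:\|x\|\le R+1\}$. The resulting point $\hat x$ satisfies $\Phi(\hat x,\xi,x_0)\ge0$ for all $\xi\in T(\hat x)$, so $\|\hat x\|\le R$ by (C). Given $y\in D$, the point $y_t=\hat x+t(y-\hat x)$ lies in $K'$ for small $t>0$. By (2.4),
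$$0\le\Phi(\hat x,\xi,y_t)\le t\,\Phi(\hat x,\xi,y),\quad\forall\xi\in T(\hat x).$$
This proves (2.3). □

**Remark 2.8.** The coercivity assumption of [2, Theorem 2.10] is that, for some $x_0\in D$ and $\xi_0\in T(x_0)$, the quotient
$$q(x,\xi)=\frac{\langle A(g(x_0),\xi_0)-A(g(x),\xi),\eta(x_0,x)\rangle+f(x)-f(x_0)}{\|\eta(x_0,x)\|}$$
tends to $+\infty$ as $\|x\|\to\infty$, uniformly over $\xi\in T(x)$. This implies (C), because
$$\Phi(x,\xi,x_0)\le\|\eta(x_0,x)\|\,\big(\|A(g(x_0),\xi_0)\|-q(x,\xi)\big).$$
That theorem already assumes $\alpha$ weakly lower semicontinuous. It therefore follows from Theorem 2.7 once its pseudomonotonicity hypothesis is taken to be (P).

## 3 Mixed Variational-like Inequalities in Nonreflexive Banach Spaces

Now let $X$ be any real Banach space, and give $X^{**}$ the topology $\tau=\sigma(X^{**},X^*)$. We keep the notation of Section 2, with $K\subseteq X^{**}$, with $\eta$ taking values in $X^{**}$, and with $\alpha:X^{**}\to\mathbb R$ satisfying (2.1) on $X^{**}$.

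**Theorem 3.1.** *Let $K$ be nonempty, convex and $\tau$-closed, and suppose that $K$ is bounded or that* (C) *holds. Let $T$ be $\widetilde H$-hemicontinuous. Assume* (i), (ii), (P) *and the following:*

(iii′) *$\eta(y,\cdot)$ is $\tau$-to-$\tau$ continuous for each $y\in K$;*

(iv′) *$f$ is proper, convex and $\tau$-lower semicontinuous;*

(v′) *$A(\zeta,\cdot)$ is continuous from the norm topology to $\sigma(X^*,X^{**})$ for each $\zeta\in X^*$;*

(vi′) *$A(g(\cdot),\xi)$ is $\tau$-to-norm continuous for each $\xi\in X^*$;*

(L′) *$\alpha$ is $\tau$-lower semicontinuous, or nonnegative, or convex.*

*Then some $\hat x\in D$ satisfies (2.3).*

*Proof.* Condition (2.1) with $u=0$ gives $\alpha(0)=0$. If $\alpha$ is convex, then $\alpha(u)\ge\alpha(tu)/t$ for $0<t\le1$, so $\alpha\ge0$ by (2.1). As before, we may therefore take $\alpha$ to be $\tau$-lower semicontinuous.

Bounded $\tau$-closed sets are $\tau$-compact by the Banach–Alaoglu theorem, and $\tau$-compact sets are bounded by the uniform boundedness principle. For bounded $K$, Steps 1 and 2 of the proof of Theorem 2.4 thus apply with $\tau$ in place of the weak topology. In Step 3, $\xi_t\to\xi$ in norm, so (v′) gives $\Phi(\hat x,\xi_t,y)\to\Phi(\hat x,\xi,y)$. Under (C), the proof of Theorem 2.7 applies unchanged, since $K'$ is $\tau$-closed. □

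**Remark 3.2.** Theorem 3.1 is an amended version of [2, Theorems 3.2 and 3.3]. The coercivity and antisymmetry assumptions of the latter theorem give $\Phi(x,\xi,x_0)<0$ for large $\|x\|$ and all $\xi\in T(x)$, and hence (C). Besides (P), our assumptions differ in three places: $K$ is $\tau$-closed, $f$ is $\tau$-lower semicontinuous, and (v′) replaces (v). We use (v′) because $\eta(y,\hat x)$ now lies in $X^{**}$.

The first two requirements cannot be replaced by their norm counterparts. Take $X=c_0$, $A=0$ and $\alpha=0$, so that the problem is to minimize $f$ over $K$. The function $\sum_n2^{-n}|x_n-1|$ has no minimizer on the unit ball of $c_0\subseteq\ell^\infty$. The function $\sum_n2^{-n}|x_n-1|+\limsup_n|x_n|$ has none on the unit ball of $\ell^\infty$. Both are convex and norm continuous, with unattained infimum $0$.
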